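\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cro}{\operatorname{cr}}
\def\mA{\bm A}\def\mB{\bm B}\def\mD{\bm D}\def\mF{\bm F}\def\mG{\bm G}
\def\mI{\bm I}\def\mK{\bm K}\def\mL{\bm L}\def\mM{\bm M}\def\mP{\bm P}
\def\mR{\bm R}\def\mS{\bm S}\def\mT{\bm T}\def\mU{\bm U}\def\mW{\bm W}
\def\mY{\bm Y}\def\mZ{\bm Z}\def\mTh{\bm\Theta}\def\mLa{\bm\Lambda}\def\mPi{\bm\Pi}
\def\va{\bm a}\def\vb{\bm b}\def\vd{\bm d}\def\ve{\bm e}\def\vf{\bm f}
\def\vs{\bm s}\def\vu{\bm u}\def\vw{\bm w}\def\vx{\bm x}\def\vz{\bm z}\def\1{\bm 1}

\title{Tight Hardness Bounds for Row Ordering in the Classical Kaczmarz Method}
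\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of the classical Kaczmarz method depends on the order in which it visits the equations, as does the speed of Gauss--Seidel and successive over-relaxation (SOR). Recent work characterizes convergence under any given order. We determine how well the order itself can be optimized. For $m$ equations, an arbitrary order needs at most $11m^2$ times as many cycles as the best one. We prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves this guarantee by more than a constant factor. In fact, it is NP-hard to tell whether some order makes the method twice as fast as randomized Kaczmarz or every order makes it $\Omega(m^2)$ times slower. If each row is correlated with at most $h$ others, the best achievable factor is $\Theta(h^2)$. Finally, even for sparse positive definite matrices, it is NP-hard to decide whether any order gives SOR the square-root acceleration that Young proved for consistent orderings. The proofs relate the spectral radius of a cycle to the way in which near-dependencies among the rows interlace in the order.
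\end{abstract}

\section{Introduction}

Consider a consistent linear system
\begin{equation}\tag{P}
\mA\vx=\vb,
\end{equation}
where $\mA\in\R^{m\times n}$ has nonzero rows $\va_1,\dots,\va_m$ and $m\ge2$. An \emph{order} is a permutation $\pi$ of $[m]:=\{1,\dots,m\}$, with $\pi(i)$ the position of row $i$. One cycle of the Kaczmarz method \cite{kacz} visits the rows by increasing position and, at row $i$, performs the update
\begin{equation}\label{eq:update}
\vx\leftarrow\vx-\omega\,\frac{\langle\va_i,\vx\rangle-b_i}{\norm{\va_i}^2}\,\va_i .
\end{equation}
The same order is used in every cycle. The classical method has $\omega=1$, and the relaxed method allows any fixed $\omega\in(0,2)$. When the rows are linearly independent, the substitution $\vx=\mA^\top\bm y$ turns \eqref{eq:update} into SOR for the positive definite system $\mA\mA^\top\bm y=\vb$, which is Gauss--Seidel for $\omega=1$.

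The choice of order has been studied for more than seventy years. Young \cite{young} showed that on consistently ordered matrices, SOR needs only the square root of the number of cycles needed by Gauss--Seidel, and Varga \cite{varga59} compared such orders with the others. In tomography, carefully chosen orders give large savings \cite{herman}. Recently, Yu and Diakonikolas \cite{yd} gave the exact worst-case error of the classical method after any number of cycles, derived order-dependent bounds on it, and found conditions under which a given order beats the randomized method of Strohmer and Vershynin \cite{sv}.

Once the effect of every order can be computed, one would like to optimize it. Can an efficient algorithm find an order that is close to the best one? Can it at least recognize the systems on which some order beats randomization? We show that both tasks are NP-hard, and we determine the best achievable approximation factors up to absolute constants.

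\subsection{Preliminaries}\label{sec:prelim}

Let $\vx^*$ be the solution nearest to the initial point. The error $\vx-\vx^*$ stays in the row space of $\mA$, where one cycle acts by a linear map $\mM_{\pi,\omega}$. We omit $\omega$ when it equals one. We write $\norm\cdot$ for the Euclidean and operator norms and $\rho(\cdot)$ for the spectral radius. The worst-case relative error after $k$ cycles is $\norm{\mM_{\pi,\omega}^k}$, so the number of cycles needed to halve the error is
\[
\tau(\pi,\omega):=\min\{k:\norm{\mM_{\pi,\omega}^k}\le1/2\}.
\]
Let $\hat\mA$ be $\mA$ with its rows scaled to unit length, and let $\lambda$ be the square of the smallest positive singular value of $\hat\mA$. From its worst initial point, randomized Kaczmarz with uniform sampling has root-mean-square relative error at least $(1-\lambda/m)^{mk}\ge(1-\lambda)^k$ after $mk$ updates, for $\lambda\le1$ \cite[Section 2.3]{yd}.

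The letters $c,C$ denote positive absolute constants that may change between occurrences. A matrix is \emph{bounded} if its absolute row and column sums are at most $C$. Bounded matrices have operator norm at most $C$, and boundedness survives taking products, changing signs of entries, and zeroing entries. We write $\ve_i$ for coordinate vectors, $\1$ for the all-ones vector, $\circ$ for the entrywise product, $\norm\cdot_F$ for the Frobenius norm, and $\norm\cdot_{3/2}$ for the $\ell_{3/2}$ norm of the singular values.

Let $\mTh_p$ be the $p\times p$ matrix with entries $\operatorname{sgn}(i-j)$, and let $\mTh_\pi$ have entries $\operatorname{sgn}(\pi(i)-\pi(j))$. The matrix $\mTh_p$ is skew-symmetric and skew-circulant, with eigenvalues $(1+\zeta)/(1-\zeta)$ for $\zeta^p=-1$. Its singular values are therefore $|\cot\frac{(2j-1)\pi}{2p}|$, $j\in[p]$, so
\begin{equation}\label{eq:theta}
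\norm{\mTh_p}_{3/2}\le Cp,\qquad\text{and $\mTh_p$ is nonsingular for even $p$.}
\end{equation}

We use four known results.

\begin{fact}[Label cover \cite{almss,raz,feige}]\label{f:lc}
There is a constant $q$ for which the following is NP-hard. The input is a biregular bipartite graph on $X\cup Y$ with degrees at most $q$, and a map $\varphi_{xy}:[q]\to[q]$ for each edge. A labeling $\ell:X\cup Y\to[q]$ satisfies the edge $xy$ if $\varphi_{xy}(\ell(x))=\ell(y)$. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most a $2^{-10}$ fraction of them.
\end{fact}

\begin{fact}[Set splitting \cite{gur,cgw}; see also \cite{sz}]\label{f:split}
The following is NP-hard. The input is a family of four-element sets in which every element lies in at most $C$ sets. One must decide whether some $\pm1$ coloring of the elements sums to zero on every set, or every coloring has a nonzero sum on at least a $c$ fraction of the sets.
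\end{fact}

\begin{fact}[Expanders; see \cite{hlw}]\label{f:exp}
There is a constant $\Delta$ such that, for every $N$ divisible by four, one can construct in polynomial time a $\Delta$-regular multigraph on $N$ vertices with the following property. Of its $\Delta N$ arcs (directed edges), at least $\Delta N/32$ go from $Q$ to $Q'$ whenever $|Q|=|Q'|=N/4$.
\end{fact}

Fact \ref{f:exp} is the expander mixing lemma for a graph whose nontrivial eigenvalues have modulus at most $\Delta/8$.

\begin{fact}[Crouzeix--Palencia \cite{cp}]\label{f:cp}
If $\phi$ is analytic near the numerical range of a square matrix $\mZ$, then $\norm{\phi(\mZ)}$ is at most $1+\sqrt2$ times the maximum of $|\phi|$ on that range.
\end{fact}

\subsection{Contributions}

For every system and every order,
\begin{equation}\label{eq:range}
\frac{3}{16\lambda}\le\tau(\pi)\le\frac{2m^2}{\lambda};
\end{equation}
see Section \ref{sec:tight}. The lower end is the scale of the randomized method. Our main result says that it is NP-hard to decide at which end of this range the best order lies.

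\begin{theorem}[Main Theorem]\label{thm:main}
Given a nonsingular rational matrix $\mA\in\R^{m\times m}$ with at most $C$ nonzero entries per row and $\lambda=\Theta(m^{-2})$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[] \textup{(Yes)} Some order $\pi$ has $\norm{\mM_\pi^k}=(1-\lambda)^{2k-1}$ for all $k\ge1$.
\item[] \textup{(No)} Every order $\pi$ has $\rho(\mM_\pi)\ge1-C\lambda/m^2$, and hence $\norm{\mM_\pi^k}\ge(1-C\lambda/m^2)^k$ for all $k\ge1$.
\end{itemize}
\end{theorem}

In the first case the classical method is asymptotically at least twice as fast as the randomized one. In the second, every order is within a constant factor of the slowest behavior that any system with the same $m$ and $\lambda$ can have. The gap holds simultaneously for the one-cycle contraction factor, the number of cycles, and the asymptotic rate.

Most pairs of rows in Theorem \ref{thm:main} are correlated. Our second result treats sparse $\mA\mA^\top$, the usual setting for Gauss--Seidel, and also covers relaxation.

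\begin{theorem}\label{thm:sparse}
Given a Boolean formula, an integer $h\ge3$, and a rational $\delta\in(0,1/h]$, one can construct, in time polynomial in $h$ and the input length, a rational matrix $\mA$ with linearly independent rows and the following properties. Each row has at most $C$ nonzero entries and is orthogonal to all but $h+C$ rows, $\lambda=\Theta(\delta^2)$, and:
\begin{itemize}
\item[] \textup{(Yes)} If the formula is satisfiable, there is an order $\pi$ such that, for $\omega=2/(1+h\delta)$ and all $k$,
\[
\norm{\mM_\pi^k}\le3(1-c\lambda)^k,\qquad \norm{\mM_{\pi,\omega}^k}\le3\big(1-c\sqrt\lambda/h\big)^k .
\]
\item[] \textup{(No)} Otherwise, for every order $\pi$ and every $\omega\in(0,2)$,
\[
\rho(\mM_\pi)\ge1-C\lambda/h^2,\qquad \rho(\mM_{\pi,\omega})\ge1-C\lambda .
\]
\end{itemize}
\end{theorem}

For $h=3$, the matrix $\mA\mA^\top$ has $O(1)$ nonzero entries per row and condition number $\Theta(1/\lambda)$. Thus it is NP-hard to decide whether SOR can be made to converge at Young's square-root rate or gains only a constant factor over Gauss--Seidel.

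\begin{corollary}\label{cor:approx}
Unless $\mathrm P=\mathrm{NP}$, the best approximation factor achievable in polynomial time is
\begin{enumerate}
\item[(i)] $\Theta(m^2)$ for minimizing $\tau(\pi)$;
\item[(ii)] $\Theta(h^2)$ for minimizing $\tau(\pi)$ when each row is orthogonal to all but $h$ others, for every fixed $h\ge1$;
\item[(iii)] $\Theta(\lambda^{-1/2})$ for minimizing $\tau(\pi,\omega)$ over both arguments, when the rows are linearly independent and each is orthogonal to all but $C$ others.
\end{enumerate}
In each case the factor is attained by keeping the input order and taking $\omega=1$.
\end{corollary}

Both proofs use the same mechanism. The slow modes of our systems come from near-dependencies among the rows, and an order defines a skew-symmetric form on these dependencies. When the form is large, a cycle mostly rotates the slow modes and hardly shrinks them. We encode constraint satisfaction problems in the question of whether some order makes the form small. The main difficulty is to rule out cancellations for \emph{every} order in the No case.

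\subsection{Related Work}

The closest work is \cite{yd}. It proves
\begin{equation}\label{eq:yd}
1-\norm{\mM_\pi}^2\ge\frac{\lambda}{\norm{\mL-\mI}^2+\lambda},
\end{equation}
where $\mL$ is the lower triangular part of the reordered matrix $\hat\mA\hat\mA^\top$. Oswald and Zhou \cite{oz} used the solution of the Kadison--Singer problem to show that some order has $\norm{\mL-\mI}\le C\norm{\hat\mA}^2$. Hansen and Hochstenbach \cite{hh} studied how the order affects the spectrum of $\mM_\pi$. Sun and Ye \cite{sy} gave a matrix on which every order is $\Omega(m^2)$ times slower than the randomized method. Our No instances have this property, but cannot be efficiently told apart from instances with an excellent order. Li and Sun \cite{ls} proved that drawing a new permutation in each cycle recovers the worst-case randomized complexity for positive definite systems. Our results concern a single order that is reused.

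Scan order can also change the mixing time of Gibbs samplers by polynomial factors \cite{he,gm}. For a Gaussian target with precision matrix $\mA\mA^\top$, the convergence rate of the systematic scan is $\rho(\mM_\pi)$ \cite{rs}, so our theorems apply to the choice of scan as well.

Ordering problems for direct methods are known to be hard, including minimum fill-in \cite{yan} and minimum entry growth \cite{su}. We know of no earlier hardness result for optimizing the convergence rate of Kaczmarz, Gauss--Seidel, or SOR over orders, even exactly.

Several ingredients are borrowed. Lemma \ref{lem:main}(i) is the identity of \cite[Lemma 1]{yd} with relaxation included, and the Cayley transform in part (ii) is classical in SOR theory; see \cite{vargabook} for background. Lemma \ref{lem:sign} is a variant of the reduction that Spielman and Zhang \cite{sz} gave for Weaver's discrepancy problem, following \cite{cnn}. That expansion forces many crossings goes back to Leighton \cite{leighton}, and our subset-sum gadget is modeled on the long code \cite{bgs}.

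\section{Main results}

We first express the cycle operator through one symmetric and one skew-symmetric matrix (Lemma \ref{lem:main}). We then construct systems whose rate is governed by a crossing number (Lemma \ref{lem:cross}) and prove the corresponding combinatorial hardness result (Lemma \ref{lem:hard}). This gives Theorem \ref{thm:main}. Section \ref{sec:sparse} proves Theorem \ref{thm:sparse}, and Section \ref{sec:tight} proves Corollary \ref{cor:approx}.

Fix $\pi$ and $\omega$, abbreviate $\mM=\mM_{\pi,\omega}$, and define
\[
\mG=\mA\mA^\top,\quad \mD=\mG\circ\mI,\quad \mS=\mG\circ\mTh_\pi,\quad \vartheta=\frac{2-\omega}{\omega},\quad \mLa=\tfrac12(\mG+\vartheta\mD+\mS).
\]
Thus $\Lambda_{ii}=G_{ii}/\omega$, $\Lambda_{ij}=G_{ij}$ if $\pi(i)>\pi(j)$, and the other entries of $\mLa$ vanish.

\begin{lemma}[Main Lemma]\label{lem:main}
\textup{(i)} If $\vz$ is in the row space and $\vs=\mLa^{-1}\mA\vz$, then $\mM\vz=\vz-\mA^\top\vs$ and $\norm\vz^2-\norm{\mM\vz}^2=\vartheta\,\vs^\top\mD\vs$.

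Suppose further that $\mA$ is square and nonsingular. Let $\mR=\mA^{-1}\mD\mA^{-\top}$, $\mK=\mA^{-1}\mS\mA^{-\top}$, and $\mZ=\vartheta\mR+\mK$.

\textup{(ii)} We have $\mM=(\mZ-\mI)(\mZ+\mI)^{-1}$ and
\[
1-\rho(\mM)^2\le\min\Big\{\frac4{\rho(\mZ)},\ \frac{4\vartheta}{\lambda\,\rho(\mZ)^2}\Big\}.
\]

\textup{(iii)} We have $\norm\mK_F^2-\vartheta^2m/\lambda^2\le\min\big\{m\rho(\mZ)^2,\ \rho(\mZ)^{1/2}\norm\mZ_{3/2}^{3/2}\big\}$.

\textup{(iv)} If $|\vf^*\mLa\vf|^2\le t\vartheta\,(\vf^*\mD\vf)(\vf^*\mG\vf)$ for all $\vf\in\mathbb C^m$, then $\norm{\mM^k}\le3(1-1/t)^{k/2}$ for all $k$.
\end{lemma}

\begin{proof}
Suppose the update at row $i$ subtracts $s_i\va_i$. By \eqref{eq:update}, $G_{ii}s_i/\omega=\langle\va_i,\vz-\sum_{\pi(j)<\pi(i)}s_j\va_j\rangle$, which says that $\mLa\vs=\mA\vz$. This update lowers the squared error by $(2/\omega-1)G_{ii}s_i^2$. Summing proves (i).

Since $\mA^{-1}\mLa\mA^{-\top}=(\mI+\mZ)/2$, part (i) gives $\mM=\mI-2(\mI+\mZ)^{-1}$. The matrix $\mK$ is skew-symmetric, and $\mR=(\hat\mA^\top\hat\mA)^{-1}$ is positive definite with norm $1/\lambda$. So every $\nu$ in the numerical range of $\mZ$ has $0<\operatorname{Re}\nu\le\vartheta/\lambda$ and $|\nu+1|\ge|\nu|$. Moreover,
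\begin{equation}\label{eq:cayley}
1-\Big|\frac{\nu-1}{\nu+1}\Big|^2=\frac{4\operatorname{Re}\nu}{|\nu+1|^2}.
\end{equation}
Taking $\nu$ to be an eigenvalue of largest modulus proves (ii).

The eigenvalues $\nu_j$ of $\mZ$ satisfy $\sum_j\nu_j^2=\tr\mZ^2=\vartheta^2\norm\mR_F^2-\norm\mK_F^2$. Hence the left side of (iii) is at most $\sum_j|\nu_j|^2$. The first bound follows at once, and the second follows from Weyl's inequality $\sum_j|\nu_j|^{3/2}\le\norm\mZ_{3/2}^{3/2}$.

Finally, every point of the numerical range has the form $\nu=\vf^*(\vartheta\mD+\mS)\vf/\vf^*\mG\vf$. For this point, \eqref{eq:cayley} equals $\vartheta(\vf^*\mD\vf)(\vf^*\mG\vf)/|\vf^*\mLa\vf|^2\ge1/t$. Fact \ref{f:cp} with $\phi(\nu)=(\frac{\nu-1}{\nu+1})^k$ proves (iv).
\end{proof}

We now prescribe the near-dependencies among the rows. A \emph{pattern} is a bounded integer matrix $\mW=[-\mF\ \ \mI_d]\in\R^{d\times m}$ with $\mW\1=\bm0$. We call its column indices \emph{points}. The pattern \emph{splits} if its points can be partitioned into groups of size at most $C$ so that the columns in each group sum to zero. The \emph{crossing number} $\cro(\pi)$ is the number of nonzero entries of $\mW\mTh_\pi\mW^\top$. To explain the name, note that
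\begin{equation}\label{eq:chord}
(\ve_v-\ve_u)^\top\mTh_\pi(\ve_{v'}-\ve_{u'})=-2\qquad\text{if }\pi(u)<\pi(u')<\pi(v)<\pi(v'),
\end{equation}
whereas this expression vanishes when the two pairs span nested or disjoint intervals with distinct endpoints.

Let $\mB$ be the matrix $\binom{\mI}{\mF}$ with its first column deleted, and let $\mP=\binom{\bm0}{\mI_d}$. The \emph{system of the pattern} is the $m\times m$ matrix
\[
\mA=\big[\,\1\ \ \ \mB\ \ \ m^{-1}\mP\,\big].
\]
It has at most $C$ nonzero entries per row. Using $\mF\1=\1$, one checks that
\begin{equation}\label{eq:inverse}
\mA^{-1}\vf=\big(f_1,\ (f_i-f_1)_{1<i\le m-d},\ m\mW\vf\big).
\end{equation}

\begin{lemma}\label{lem:cross}
The system of a pattern has $\lambda\ge c/m^2$. Moreover:
\begin{enumerate}
\item[(a)] If the pattern splits, some order has $\norm{\mM_\pi}^2\le1-c/m^2$.
\item[(b)] For each $\gamma>0$ there is $C_\gamma$ such that, for large $m$, $\cro(\pi)\ge\gamma m^2$ implies $\rho(\mM_\pi)\ge1-C_\gamma/m^4$.
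\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mG=\1\1^\top+\mG'$ with $\mG'$ bounded and positive semidefinite, so $\mI\preceq\mD\preceq C\mI$. By \eqref{eq:inverse}, $\norm{\mA^{-1}}\le Cm$. Hence $\lambda\ge c/m^2$.

(a) List the groups one after another. Then $\mLa=\mT+\mLa'$, where $\mLa'$ is bounded and $\mT$ is the $0/1$ matrix indicating $\pi(i)\ge\pi(j)$. Let $\mT_0$ retain the entries of $\mT$ for which $i$ and $j$ are in the same group. Each column of $\mT-\mT_0$ is the indicator of a union of groups, so $\mW\mT=\mW\mT_0$, which is bounded. By \eqref{eq:inverse}, the first $m-d$ rows of $\mA^{-1}\mT$ have entries in $\{0,\pm1\}$, and the remaining rows form $m\mW\mT$. Therefore $\norm{\mA^{-1}\mLa}\le Cm$. Since $\vz=\mA^{-1}\mLa\vs$, Lemma \ref{lem:main}(i) gives
\[
\norm\vz^2-\norm{\mM_\pi\vz}^2\ge\norm\vs^2\ge c\norm\vz^2/m^2 .
\]

(b) Here constants may depend on $\gamma$. We have $\mS=\mTh_\pi+\mS'$ with $\mS'$ bounded. By \eqref{eq:inverse}, $m^2\mW\mS\mW^\top$ is a submatrix of $\mK$. As $\mW\mTh_\pi\mW^\top$ has integer entries,
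\[
\norm\mK_F\ge m^2\big(\sqrt{\cro(\pi)}-C\sqrt m\big)\ge cm^3 .
\]
Also $m/\lambda^2\le Cm^5$, and \eqref{eq:theta} gives $\norm\mZ_{3/2}\le\norm{\mA^{-1}}^2\norm{\mD+\mS'+\mTh_\pi}_{3/2}\le Cm^3$. Lemma \ref{lem:main}(iii) now yields $\rho(\mZ)\ge cm^3$, and part (ii) yields $1-\rho(\mM_\pi)^2\le Cm^2/m^6$.
\end{proof}

The next claim is the local source of crossings in our reduction.

\begin{claim}\label{cl:cube}
Let $\mathcal W\subseteq\R^p$ be a subspace and let $\vd_1,\dots,\vd_9\in\R^p\setminus\mathcal W$. Suppose that there are indices $i(J)\in[p]$, for $J\subseteq[9]$, with
\[
\ve_{i(J)}-\ve_{i(\emptyset)}-\sum_{j\in J}\vd_j\in\mathcal W\qquad\text{for all }J .
\]
Then the bilinear form $\mTh_p$ does not vanish on $\mathcal W\times\mathcal W$.
\end{claim}

\begin{proof}
In $\R^p/\mathcal W$ the nine vectors $\vd_j$ are nonzero. Let $r$ be their rank there. Their subset sums take at least $2^r$ values. They also take at least ten values. Indeed, some linear functional is nonzero on all nine vectors, and nine nonzero reals have at least ten subset sums, since changing signs only translates the set of sums.

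As $\max\{2^r,10\}\ge2r+4$, there is a set $\mathcal I$ of $2r+4$ distinct indices of the form $i(J)$. Their coordinate vectors span at most $r+1$ dimensions in the quotient. Hence $\dim(\mathcal W\cap\R^{\mathcal I})\ge r+3>|\mathcal I|/2$. The restriction of $\mTh_p$ to $\R^{\mathcal I}$ is $\mTh_{2r+4}$, which is nonsingular by \eqref{eq:theta}. A nondegenerate form cannot vanish on a subspace of more than half the dimension.
\end{proof}

\begin{lemma}\label{lem:hard}
There is a constant $\gamma>0$ for which it is NP-hard to distinguish patterns that split from patterns with $\cro(\pi)\ge\gamma m^2$ for every order $\pi$.
\end{lemma}

\begin{proof}
\emph{Construction.} Take a label cover instance from Fact \ref{f:lc}. After replacing it by a constant number of disjoint copies, we may assume that $|X|=\Delta N$, where $N$ is a large multiple of four. Identify $X$ with the arcs of the graph in Fact \ref{f:exp}. The $N$ vertices of that graph are points, which we call \emph{anchors}. Subdivide each arc $x=(u,v)$ into a path $z_{x,0}=u,z_{x,1},\dots,z_{x,q}=v$ using $q-1$ new points, and put
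\[
\vd_{x,\ell}=\ve_{z_{x,\ell}}-\ve_{z_{x,\ell-1}}\quad(\ell\in[q]),\qquad\text{so that}\qquad\sum_\ell\vd_{x,\ell}=\ve_v-\ve_u .
\]

A \emph{conflict} consists of a vertex $y\in Y$, nine distinct neighbors $x_1,\dots,x_9$ of $y$, and labels $\ell_1,\dots,\ell_9$ whose images $\varphi_{x_jy}(\ell_j)$ are distinct. For each conflict, create $512$ new points $t_J$, $J\subseteq[9]$, and include in $\mW$ the $511$ rows
\begin{equation}\label{eq:rows}
\ve_{t_J}-\ve_{t_\emptyset}-\sum_{j\in J}\vd_{x_j,\ell_j},\qquad J\ne\emptyset .
\end{equation}
The \emph{frame} of the conflict is the list of its $512$ new points and the $18$ endpoints of the vectors $\vd_{x_j,\ell_j}$. It has $530$ entries, possibly with repetitions.

Each point lies in at most $C$ frames. The rows \eqref{eq:rows} sum to zero, and each $t_J$ with $J\neq\emptyset$ occurs only in its own row. Listing these points last makes $\mW$ a pattern. Its number of points $m$ is within constant factors of $N$, $|X|$, and $|Y|$. There are at most $m$ conflicts.

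\medskip
\emph{Completeness.} Let $\ell(\cdot)$ satisfy all edges. Form one group for each anchor. For $x=(u,v)$, put $z_{x,i}$ with $u$ if $i<\ell(x)$, and with $v$ otherwise. The two endpoints of $\vd_{x,\ell}$ are then in the same group unless $\ell=\ell(x)$.

In a conflict, at most one index $j$ has $\ell_j=\ell(x_j)$, because any such index has $\varphi_{x_jy}(\ell_j)=\ell(y)$. If there is one, with $x_j=(u,v)$, put $t_J$ with $v$ when $j\in J$ and with $u$ otherwise. If there is none, put all $t_J$ with the tail of $x_1$. Every row \eqref{eq:rows} now sums to zero on every group, and the groups have size at most $C$. So the pattern splits.

\medskip
\emph{Soundness.} Suppose that every labeling satisfies at most a $2^{-10}$ fraction of the edges. We first show that, for a constant $c_1>0$,
\begin{equation}\label{eq:many}
\text{if at least $|X|/64$ arcs receive a label each, then at least $c_1m$ conflicts use only these labels.}
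\end{equation}
Let $Y'$ be the set of $y$ whose labeled neighbors have at least nine distinct images. Give every other $y$ its most frequent image. By biregularity, this satisfies at least a $\frac18(\frac1{64}-\frac{|Y'|}{|Y|})$ fraction of the edges. Hence $|Y'|\ge|Y|/128$. Each $y\in Y'$ supplies a conflict, which proves \eqref{eq:many}.

Now fix an order $\pi$, and define the distance between points $i,j$ as $|\pi(i)-\pi(j)|$. We choose a scale at which to view the order. Let $p_0$ be a large constant and let $p_{l+1}=p_l^{531}$. Call a conflict \emph{irregular at level $l$} if two points of its frame have distance in $(m/p_{l+1},m/p_l]$. A conflict is irregular at no more than $530^2$ levels. So at one of the first $\lceil2\cdot530^2/c_1\rceil$ levels, at most $c_1m/2$ conflicts are irregular. Fix this level and write $p=p_l$. Then $p\ge p_0$, and $p$ is bounded above by a constant.

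Place point $i$ in \emph{cell} $\lceil p\pi(i)/m\rceil\in[p]$. For $\vw\in\R^m$, let $\bar\vw\in\R^p$ list its sums over the cells. Then
\begin{equation}\label{eq:coarse}
\vw^\top\mTh_\pi\vw'=\bar\vw^\top\mTh_p\bar\vw'\qquad\text{if no cell meets both supports.}
\end{equation}
For a conflict $g$, let $\mathcal W_g$ be the span of $\bar\vw$ over its rows $\vw$. For an arc $x$, let $\mathcal W_x$ be the sum of the spaces $\mathcal W_g$ over conflicts involving $x$. Call $x$ \emph{live} if $\bar\vd_{x,\ell}\notin\mathcal W_x$ for some $\ell$, and give it one such label. Otherwise call $x$ \emph{dead}. A dead arc $x=(u,v)$ has $\bar\ve_v-\bar\ve_u\in\mathcal W_x$.

\medskip
\emph{Case 1: fewer than $|X|/64$ arcs are live.} Divide the anchors by position into four consecutive quarters $Q_1,\dots,Q_4$. By Fact \ref{f:exp}, at least $|X|/64$ dead arcs go from $Q_1$ to $Q_3$, and at least as many go from $Q_2$ to $Q_4$. This gives $cm^2$ pairs $(x,x')$ of dead arcs that interlace as in \eqref{eq:chord}.

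Let $P_x$ consist of the two anchors of $x$ and the frames of all conflicts involving $x$. Each $P_x$ has at most $C$ points, and each point is in at most $C$ of these sets. So $P_x$ and $P_{x'}$ meet a common cell for at most $Cm(m/p+1)$ pairs. For large $p_0$ and $m$, at least half of our pairs remain after these are discarded.

For a remaining pair, \eqref{eq:chord} and \eqref{eq:coarse} show that $\mTh_p$ is nonzero on $\mathcal W_x\times\mathcal W_{x'}$. Thus $\bar\vw^\top\mTh_p\bar\vw'\ne0$ for some rows $\vw,\vw'$ of conflicts involving $x,x'$, respectively. By \eqref{eq:coarse}, this is a nonzero entry of $\mW\mTh_\pi\mW^\top$. Each entry arises from at most $81$ pairs, so $\cro(\pi)\ge cm^2$.

\medskip
\emph{Case 2: at least $|X|/64$ arcs are live.} By \eqref{eq:many} and the choice of level, there is a set $\mathcal G$ of at least $c_1m/2$ regular conflicts that use only the labels given to live arcs. For $g\in\mathcal G$, none of the nine vectors $\bar\vd_{x_j,\ell_j}$ lies in $\mathcal W_g$, since $\mathcal W_g\subseteq\mathcal W_{x_j}$. By Claim \ref{cl:cube}, with $i(J)$ the cell of $t_J$, the form $\mTh_p$ is nonzero on $\mathcal W_g\times\mathcal W_g$.

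Let the \emph{type} of a conflict be the list of cells of its frame. The type determines $\mathcal W_g$, and there are at most $p^{530}$ types. By Cauchy--Schwarz, at least $c_1^2m^2/(4p^{530})$ ordered pairs $(g,g')\in\mathcal G^2$ have equal types. Discard a pair if a point of one frame is within distance $m/p^{531}$ of a point of the other. This removes at most $Cm(m/p^{531}+1)$ pairs, which is at most half of them for large $p_0$ and $m$.

Consider a remaining pair and a cell that their frames meet. By regularity, the points of each frame in this cell span an interval of length at most $m/p^{531}$. Neither interval contains a point of the other frame, so the intervals are disjoint. Consequently there is a diagonal matrix $\bm E$, depending only on the pair, such that
\[
\vw^\top\mTh_\pi\vw'=\bar\vw^\top(\mTh_p+\bm E)\bar\vw'\qquad\text{for all rows $\vw$ of $g$ and $\vw'$ of $g'$.}
\]
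If all these numbers were zero, $\mTh_p+\bm E$ would vanish on $\mathcal W_g\times\mathcal W_{g'}=\mathcal W_g\times\mathcal W_g$. Its skew-symmetric part $\mTh_p$ would then vanish there too, a contradiction. So each remaining pair supplies a different nonzero entry of $\mW\mTh_\pi\mW^\top$. As $p$ is bounded, $\cro(\pi)\ge cm^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mA'$ be the system of a pattern from Lemma \ref{lem:hard}, with $m-2$ points. Let $\mA$ be the direct sum of $\mA'$ and
\[
\begin{pmatrix}1&0\\1&\theta\end{pmatrix},\qquad\theta=c_0/m,
\]
where $c_0>0$ is a small rational constant. Up to row scaling, the added block is the $2\times2$ example of \cite[Section 2.2]{yd}. Put $\lambda_0=1-(1+\theta^2)^{-1/2}=\Theta(\theta^2)$. After row normalization, the smallest squared singular value of this block is $\lambda_0$. A cycle on it projects in turn onto two lines whose angle has cosine $1-\lambda_0$, so $k$ cycles have norm $(1-\lambda_0)^{2k-1}$.

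In any order, $\mM_\pi$ is the direct sum of the cycle operators of the two blocks. By Lemma \ref{lem:cross}, for small $c_0$ we have $\lambda=\lambda_0$, and if the pattern splits, some order gives the first block a cycle operator of norm at most $(1-\lambda)^2$. This is the Yes case. Otherwise, Lemmas \ref{lem:hard} and \ref{lem:cross}(b) give $\rho(\mM_\pi)\ge1-C/m^4\ge1-C\lambda/m^2$ for every order.
\end{proof}

\subsection{Sparse Systems and Relaxed Updates}\label{sec:sparse}

For Theorem \ref{thm:sparse} we arrange the rows in blocks of size $h$. Reversing a block changes the sign of its contribution to the skew-symmetric form, so the ordering problem contains the following signing problem.

\begin{lemma}\label{lem:sign}
Consider bounded integer matrices $\mU=[\mF\ \ \mI_d]\in\R^{d\times N}$ with $d\ge cN$ and $\mF\mF^\top$ diagonal. It is NP-hard to decide whether $\mU\diag(\bm\chi)\mU^\top$ vanishes for some $\bm\chi\in\{\pm1\}^N$, or has at least $cN$ nonzero entries for every $\bm\chi\in\{\pm1\}^N$.
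\end{lemma}

\begin{proof}
Take an instance from Fact \ref{f:split} in which every element is used. Let $b$ be a constant power of two exceeding the number of sets containing any element. Let $\bm H$ be a $b\times b$ Hadamard matrix whose first column is $\1$.

Create a coordinate for each set. For each element $j$, form a list $i_{j,1},\dots,i_{j,b}$ consisting of the coordinates of the sets containing $j$ and new coordinates private to $j$, with $i_{j,1}$ private. The columns of $\mU$ are the vectors $\vu_{j,s}=\sum_lH_{sl}\ve_{i_{j,l}}$ for $s\in[b]$, together with $b$ copies of every coordinate vector. One copy of each coordinate vector is listed last. Since
\begin{equation}\label{eq:had}
\sum_s\vu_{j,s}\vu_{j,s}^\top=b\sum_l\ve_{i_{j,l}}\ve_{i_{j,l}}^\top,
\end{equation}
the matrix $\mU$ has the required form. Both $d$ and $N$ are within constant factors of the number of sets.

Given a coloring that sums to zero on every set, give each $\vu_{j,s}$ the color of $j$. By \eqref{eq:had}, the signed sum of their outer products is diagonal with entries in $\{0,\pm b\}$. The coordinate vectors can be signed to cancel it.

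Conversely, fix any $\bm\chi$. Call $j$ inconsistent if its $b$ vectors do not all have the same sign. In that case $\sum_s\chi_{j,s}H_{sl}\ne0$ for some $l\ge2$, and this sum is the $(i_{j,1},i_{j,l})$ entry of $\mU\diag(\bm\chi)\mU^\top$. Color consistent elements by their common sign and the others arbitrarily. A set of consistent elements with nonzero color sum has a diagonal entry of modulus at least $2b-b$. Each inconsistent element is in fewer than $b$ sets. So the number of nonzero entries is at least $1/b$ times the number of sets with nonzero sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Take $\mU$ from Lemma \ref{lem:sign}, with columns $\vu_1,\dots,\vu_N$. Put $\mB=\binom{\mI}{-\mF}$, so that the range of $\mB$ is $\ker\mU$ and $\mB^\top\mB\succeq\mI$. For a small rational constant $\epsilon\in(0,1]$, fixed below, let
\[
\mA=\big[\,\mI_N\otimes\1_h\ \ \ \epsilon\mB\otimes\mI_h\ \ \ \delta\mI_{Nh}\,\big],\qquad
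\mG=\mI_N\otimes\1_h\1_h^\top+\epsilon^2\mB\mB^\top\otimes\mI_h+\delta^2\mI .
\]
There are $m=Nh$ rows, in $N$ blocks of size $h$, and the sparsity claims are immediate. In a suitable orthonormal basis of its row space, $\mA$ becomes the square matrix $\mG^{1/2}$. We apply Lemma \ref{lem:main} to that matrix.

Let $\mPi_U$ project onto the range of $\mU^\top$, let $\mPi_0$ project onto $\1_h^\perp$, and put $\mPi=\mPi_U\otimes\mPi_0$. From $\mB\mB^\top\succeq\mI-\mPi_U$ and $\1_h\1_h^\top\succeq\mI-\mPi_0$ we get
\begin{equation}\label{eq:gap}
\mG\mPi=\delta^2\mPi,\qquad \mG\succeq\epsilon^2(\mI-\mPi)+\delta^2\mI .
\end{equation}
Also $\mI\preceq\mD\preceq C\mI$, so $\lambda=\Theta(\delta^2)$. For every order, $\mS=\bigoplus_{l\le N}\mTh^{(l)}+\epsilon^2\mS'$, where $\mTh^{(l)}$ is the restriction of $\mTh_\pi$ to block $l$ and $\mS'$ is bounded. In particular, $\norm\mG,\norm\mS\le Ch$.

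\medskip
\emph{Yes case.} Suppose that $\mU\diag(\bm\chi)\mU^\top=\bm0$. List the blocks as $1,\dots,N$, traversing block $l$ forward if $\chi_l=1$ and backward otherwise. Since $\mF\mF^\top$ is diagonal,
\[
\mS=\diag(\bm\chi)\otimes\mTh_h+\epsilon^2\begin{pmatrix}\bm0&\mF^\top\\-\mF&\bm0\end{pmatrix}\otimes\mI_h .
\]
Both $N\times N$ factors vanish when multiplied by $\mU$ on the left and $\mU^\top$ on the right. For the second factor, this is the cancellation behind Young's red--black order. Thus $\mPi\mS\mPi=\bm0$.

Let $\vf\in\mathbb C^m$ be a unit vector and put $g=\vf^*\mG\vf\in[\delta^2,Ch]$. By \eqref{eq:gap},
\[
|\vf^*\mS\vf|\le2\norm\mS\,\norm{(\mI-\mPi)\vf}\le Ch\sqrt g .
\]
Therefore
\[
4|\vf^*\mLa\vf|^2=(g+\vartheta\vf^*\mD\vf)^2+|\vf^*\mS\vf|^2\le C\big(\vartheta^2/\delta^2+h^2\big)g .
\]
So Lemma \ref{lem:main}(iv) applies with $t=C(\vartheta/\delta^2+h^2/\vartheta)$. For $\vartheta=1$ this is at most $C/\delta^2$, because $\delta\le1/h$. For $\vartheta=h\delta$, that is, $\omega=2/(1+h\delta)$, it is at most $Ch/\delta$. These are the two claimed bounds.

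\medskip
\emph{No case.} Fix any order. For $i,j\in[h]$, let
\[
\mY_{ij}=\sum_l\big(\mPi_0\mTh^{(l)}\mPi_0\big)_{ij}\,\vu_l\vu_l^\top .
\]
Multiplying a skew-symmetric matrix by $\mPi_0$ on both sides changes its $(i,j)$ entry by $r_j-r_i$, where $r_i$ is the mean of row $i$. These changes cancel around a triangle. Hence, for distinct $i,j,k$,
\[
\mY_{ij}+\mY_{jk}+\mY_{ki}=\mU\diag(\bm\chi)\mU^\top,\qquad
\chi_l=\Theta^{(l)}_{ij}+\Theta^{(l)}_{jk}+\Theta^{(l)}_{ki}\in\{\pm1\}.
\]
This matrix has squared Frobenius norm at least $cN$. Averaging over triples gives $\sum_{i,j}\norm{\mY_{ij}}_F^2\ge cNh^2$.

The $\mY_{ij}$ are the blocks of $(\mU\otimes\mPi_0)(\bigoplus_l\mTh^{(l)})(\mU\otimes\mPi_0)^\top$, and $\mU\otimes\mPi_0=(\mU\otimes\mI)\mPi$. Since $\mU$ and $\mS'$ are bounded,
\[
\norm{\mPi\mS\mPi}_F\ge ch\sqrt N-C\epsilon^2\sqrt{Nh},
\]
with constants independent of $\epsilon$. Fix $\epsilon$ so that the second term is at most half the first. By \eqref{eq:gap}, $\mPi\mK\mPi=\delta^{-2}\mPi\mS\mPi$, and so
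\begin{equation}\label{eq:Kbig}
\norm\mK_F^2-\vartheta^2m/\lambda^2\ge\big(ch-C\vartheta^2\big)Nh\,\delta^{-4}.
\end{equation}

If $\vartheta$ is below a small constant, \eqref{eq:Kbig} and Lemma \ref{lem:main}(iii) give $\rho(\mZ)\ge c\delta^{-2}$. For larger $\vartheta$ the same bound follows from
\[
m\rho(\mZ)\ge\tr\mZ\ge\vartheta\tr\mG^{-1}\ge\vartheta\,d(h-1)\,\delta^{-2}.
\]
Lemma \ref{lem:main}(ii) now gives $\rho(\mM_{\pi,\omega})\ge1-C\lambda$ for every $\omega$.

For $\omega=1$ and $h$ below any fixed constant, this already implies the remaining claim. For larger $h$, the right side of \eqref{eq:Kbig} is at least $cNh^2\delta^{-4}$, while \eqref{eq:theta} gives
\[
\norm\mZ_{3/2}^{3/2}\le\delta^{-3}\norm{\mD+\mS}_{3/2}^{3/2}\le CNh^{3/2}\delta^{-3}.
\]
Lemma \ref{lem:main}(iii) yields $\rho(\mZ)\ge ch\delta^{-2}$, and part (ii) yields $\rho(\mM_\pi)\ge1-C\lambda/h^2$.
\end{proof}

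\subsection{Discussion of Tightness of the Hardness Bounds}\label{sec:tight}

We now prove \eqref{eq:range} and Corollary \ref{cor:approx}.

\paragraph{What every order achieves.}
We always have $\norm{\mL-\mI}^2\le m(m-1)/2$ and $\lambda\le m$. So \eqref{eq:yd} gives $\norm{\mM_\pi}^2\le1-\lambda/m^2$, and hence $\tau(\pi)\le2m^2/\lambda$. If each row is orthogonal to all but $h$ others, then $\norm{\mL-\mI}\le h$ and $\lambda\le h+1$, so $\tau(\pi)\le Ch^2/\lambda$.

\paragraph{What no order can improve on.}
Let $\vz$ be a unit vector in the row space with $\norm{\hat\mA\vz}^2=\lambda$. Regard $k$ cycles as one cycle on $k$ stacked copies of $\hat\mA$. For that system $\mLa+\mLa^\top\succeq\vartheta\mI$, so $\norm{\mLa^{-1}}\le2/\vartheta$. Lemma \ref{lem:main}(i) gives $\norm{\mM^k\vz}^2\ge1-4k\lambda/\vartheta$. Therefore
\[
\tau(\pi,\omega)\ge\frac{3\vartheta}{16\lambda},
\]
which completes the proof of \eqref{eq:range}.

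If the rows are independent, each update has determinant $1-\omega$ on the $m$-dimensional row space. This gives Kahan's bound $\rho(\mM)\ge|1-\omega|\ge1-2\vartheta$, so $\tau(\pi,\omega)\ge1/(4\vartheta)$. Multiplying the two lower bounds gives $\tau(\pi,\omega)\ge1/(5\sqrt\lambda)$. Together with the previous paragraph, this proves the three upper bounds in Corollary \ref{cor:approx}.

\paragraph{No efficient algorithm does better.}
Suppose that an algorithm achieved one of the three factors with a sufficiently small leading constant. Run it on the instances of Theorem \ref{thm:main} for (i). For (ii), we may assume that $h$ is large, and we use Theorem \ref{thm:sparse} with block size $\lfloor h/2\rfloor$ and $\delta=1/h$. For (iii), use Theorem \ref{thm:sparse} with block size three and small $\delta$.

Any output satisfies $1-\rho(\mM)\ge1-2^{-1/\tau}\ge1/(2\tau)$. On a Yes instance, its spectral radius would therefore violate the bound that holds for all outputs on a No instance. The eigenvalues of $\mM$ are those of the rational matrix $\mI-\mLa^{-1}\mG$, so they can be computed to the required precision in polynomial time. The algorithm would thus decide an NP-hard problem. This proves Corollary \ref{cor:approx}.

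\subsection{When Is a Random Order Far from the Best One?}

Lemma \ref{lem:cross} also gives a separation that needs no complexity assumption. Take the pattern $\mW=[-\mI_d\ \ \mI_d]$ with $m=2d$. Its system consists of $d$ pairs of nearly equal rows. The pattern splits into these pairs, so placing partners next to each other gives $\tau=O(m^2)$.

In a uniformly random order, two given pairs interlace with probability $1/3$, and such events are independent when they involve four different pairs. By Chebyshev's inequality, $\cro(\pi)\ge cm^2$ with probability $1-O(1/m)$. A single random shuffle therefore needs $\Omega(m^4)$ cycles, which is the largest loss allowed by \eqref{eq:range}, up to a constant factor.

The good order here makes nearly parallel rows consecutive, contrary to the usual advice to separate them. The bound \eqref{eq:yd} cannot detect the difference, because $\norm{\mL-\mI}=\Theta(m)$ for every order of this system.

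\section{Conclusion}

In the worst case, no polynomial-time rule for ordering the rows improves on the input order by more than a constant factor, unless $\mathrm P=\mathrm{NP}$. This holds for general systems, for sparse Gauss--Seidel, and for sparse SOR with an optimized relaxation parameter. Our instances are artificial and the constants in the reductions are very small, so the results leave room for good heuristics on tomographic or discretized elliptic problems. It remains open which structural assumptions make the ordering problem tractable, and what its approximability is when $\lambda$ is bounded below by a constant.

\end{document}
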